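# Limits of Lipschitz Extensions for Node-Private Estimation of the Number of Connected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalemaj, Raskhodnikova, Smith, and Tsourakakis (PODS 2023) estimate the number of connected components of a graph under node-differential privacy by adding noise to the value $f_\Delta$ of a linear program. The function $f_\Delta$ is a $\Delta$-Lipschitz extension of the size of a spanning forest. They show that it is nearly optimal in two senses, each time losing 1 in the Lipschitz constant. We determine how much of each loss is necessary, for every integer $\Delta\ge1$.

We prove that, on every graph, $f_\Delta$ is at least as accurate as every $(\Delta-\frac12)$-Lipschitz underestimate. For $0<\kappa\le1$, the worst-case ratio of its $\ell_\infty$ error to that of the best $(\Delta-\kappa)$-Lipschitz function is exactly $\max\{2,1/\kappa\}$. No polynomial-time $\Delta$-Lipschitz function has a smaller ratio, for any such $\kappa$, assuming the factor-two hardness gap for Vertex Cover. That assumption follows from the Unique Games Conjecture and $\mathsf P\ne\mathsf{NP}$.

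In contrast, the loss in the anchor set can be removed. We construct a $\Delta$-Lipschitz extension that is exact on all graphs of down-sensitivity at most $\Delta$. For fixed $\Delta$, it can be evaluated to any precision in polynomial time.

## 1 Introduction

The number of connected components, $f_{\rm cc}(G)$, is among the first statistics one computes about a network. It is difficult to release under *node-differential privacy*, which hides the presence of any one vertex together with its edges, because a single vertex can merge all components. Kalemaj, Raskhodnikova, Smith, and Tsourakakis [KRST23] gave the first node-private algorithm for this task. They work with the equivalent statistic
$$f_{\rm sf}(G)=|V(G)|-f_{\rm cc}(G),$$
the number of edges in a spanning forest.

***Lipschitz extensions.*** A real function on graphs is *$\Lambda$-Lipschitz* if deleting a vertex always changes it by at most $\Lambda$. Adding Laplace noise of scale $\Lambda/\varepsilon$ makes such a function $\varepsilon$-node-private [DMNS06]. A standard way to release a sensitive statistic is therefore to replace it with a Lipschitz function that agrees with it on many inputs [BBDS13, CZ13, KNRS13]. The inputs on which they agree form the *anchor set*. The designer wants small bias, a small Lipschitz constant, and efficient evaluation.

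***The forest-polytope extension.*** For $G=(V,E)$, the extension of [KRST23] is
$$f_\Delta(G)=\max\Big\{x(E)\ :\ x\in\mathbb R^E_{\ge0},\ \ x(E[S])\le|S|-1\ \ (\emptyset\neq S\subseteq V),\ \ x(\delta(v))\le\Delta\ \ (v\in V)\Big\}.$$
Here $E[S]$ is the set of edges inside $S$, $\delta(v)$ is the set of edges at $v$, and $x(\cdot)$ denotes total weight. The function $f_\Delta$ is $\Delta$-Lipschitz and computable in polynomial time. It is also an *underestimate*, meaning that $f_\Delta\le f_{\rm sf}$.

Kalemaj et al. compare $f_\Delta$ with computationally unrestricted $(\Delta-1)$-Lipschitz functions. Its $\ell_\infty$ error is at most twice theirs [KRST23, Theorem 1.11], and its anchor set contains each of their monotone anchor sets [KRST23, Lemma 1.9]. In exponential time, both guarantees hold with $\Delta$ in place of $\Delta-1$. The loss could come from the analysis, from the linear program, or from the restriction to polynomial time. We show that each of the three accounts for a part of it.

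### 1.1 Our Results

Throughout, $\Delta$ is a positive integer, as are all values used by the algorithm of [KRST23]. We write $H\preceq G$ if $H$ is an induced subgraph of $G$.

#### 1.1.1 Half of the loss comes from the analysis

The pointwise largest $\Lambda$-Lipschitz underestimate of $f_{\rm sf}$ is
$$\widehat f_\Lambda(G)=\min_{X\subseteq V(G)}\big(f_{\rm sf}(G-X)+\Lambda|X|\big)$$
(see Lemma 2.1). Lemma 5.2 of [KRST23] gives $f_\Delta\ge\widehat f_{\Delta-1}$. Our main technical result halves the loss.

**Theorem 1.1 (Pointwise guarantee).** *For every integer $\Delta\ge1$ and every graph $G$,*
$$f_\Delta(G)\ \ge\ \widehat f_{\Delta-1/2}(G).$$

The earlier bound rests on work of Win [Win89]. Win showed, for $\Delta\ge2$, that a connected graph with $f_{\rm cc}(G-X)\le(\Delta-2)|X|+2$ for all $X$ has a spanning tree of degree at most $\Delta$. Theorem 1.1 gives a *fractional* spanning tree of degree at most $\Delta$ whenever $f_{\rm cc}(G-X)\le(\Delta-\frac32)|X|+1$ for all $X$.

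Integral forests cannot give this bound. Take a 2-tough graph with no Hamiltonian path [BBV00], and attach $\Delta-2$ pendant vertices to each vertex. The resulting graph satisfies our condition but has no spanning tree of degree at most $\Delta$.

#### 1.1.2 The other half comes from polynomial time

Following [CD20, KRST23], we measure error over all induced subgraphs of the input. Let $\mathcal F_\Lambda$ be the set of all $\Lambda$-Lipschitz functions, and define
$$\mathrm{Err}_G(f)=\max_{H\preceq G}|f(H)-f_{\rm sf}(H)|,\qquad \mathrm{OPT}_\Lambda(G)=\min_{f^*\in\mathcal F_\Lambda}\mathrm{Err}_G(f^*).$$
We call $f$ *$R$-competitive with $\mathcal F_\Lambda$* if $\mathrm{Err}_G(f)\le R\cdot\mathrm{OPT}_\Lambda(G)$ for all $G$.

**Theorem 1.2 (Exact competitive ratio).** *Let $\Delta\ge1$ be an integer and let $0<\kappa\le1$. The smallest $R$ for which $f_\Delta$ is $R$-competitive with $\mathcal F_{\Delta-\kappa}$ is $\max\{2,1/\kappa\}$.*

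Our lower bound matches this entire curve. Call a function *efficient* if a deterministic polynomial-time algorithm evaluates it within additive error 1. Let $\alpha(G)$ be the independence number of $G$.

**Hypothesis VC.** *For every $\eta>0$, no polynomial-time algorithm distinguishes $m$-vertex graphs with $\alpha\ge(\frac12-\eta)m$ from those with $\alpha\le\eta m$.*

Khot and Regev [KR08] proved that this gap problem is NP-hard under the Unique Games Conjecture. A recent preprint [OAI26] gives a proof of NP-hardness without the conjecture. Given that result, Hypothesis VC is equivalent to $\mathsf P\ne\mathsf{NP}$.

**Theorem 1.3 (Lower bound for efficient functions).** *Assume Hypothesis VC. Fix an integer $\Delta\ge1$ and constants $\kappa\in[0,1]$ and $\sigma\in[0,1)$. If an efficient $(\Delta+\sigma)$-Lipschitz function is $R$-competitive with $\mathcal F_{\Delta-\kappa}$, then*
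$$R\ge2\qquad\text{and}\qquad R\kappa\ge1-\sigma.$$

Under Hypothesis VC, this has three consequences.

- Among efficient $\Delta$-Lipschitz functions, $f_\Delta$ has the best ratio for all $\kappa\in(0,1]$ simultaneously.
- No efficient $\Delta$-Lipschitz underestimate dominates $\widehat f_\Lambda$ for any $\Lambda>\Delta-\frac12$. By Lemma 2.1, such a function would be 2-competitive with $\mathcal F_{\Delta-\kappa}$ for some $\kappa<\frac12$.
- An efficient function with any constant ratio against $\mathcal F_\Delta$ has Lipschitz constant at least $\Delta+1$. So when the benchmark is an integer, a full unit must be lost.

#### 1.1.3 The loss in the anchor set comes from the linear program

A set of graphs is *monotone* if it is closed under taking induced subgraphs. The largest monotone set on which a $\Delta$-Lipschitz function can equal $f_{\rm sf}$ is $S^*_\Delta$, the set of graphs of down-sensitivity at most $\Delta$. These are exactly the graphs with no induced star $K_{1,\Delta+1}$ [KRST23, Lemmas 1.7 and A.3]. On $n$-vertex graphs in $S^*_\Delta$, the error of $f_\Delta$ can be as large as $n/(2\Delta)-1$ (see Section 5). A different relaxation has no error there.

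**Theorem 1.4 (Optimal anchor sets).** *For every integer $\Delta\ge1$, there is a $\Delta$-Lipschitz underestimate $g_\Delta$ that equals $f_{\rm sf}$ on $S^*_\Delta$. For fixed $\Delta$, it can be evaluated within $2^{-b}$ on $n$-vertex graphs in time polynomial in $n$ and $b$.*

The function $\max\{f_\Delta,g_\Delta\}$ has both the optimal monotone anchor set and the guarantees of Theorems 1.1 and 1.2.

Our results concern the trade-off between bias and noise for Lipschitz extensions. They do not change the asymptotic error bound of [KRST23], and Theorem 1.3 does not apply to arbitrary private algorithms.

### 1.2 Prior Work on Lipschitz Extensions and Toughness

Cummings and Durfee [CD20] construct, in exponential time, a 2-competitive Lipschitz function for any statistic. They show that matching their guarantees is NP-hard for general statistics. Theorem 1.3 concerns one natural statistic and locates its exact threshold.

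Computing $\widehat f_\Lambda$ is closely related to computing the toughness of a graph. Bazgan [Baz04] proved that toughness is hard to approximate in general, and gave a 4-approximation when it is at most $1/3$. Our reduction uses the standard device of attaching pendant vertices to shift a degree bound.

The closest results to Theorem 1.1 concern fractional Hamiltonian cycles. Wang [Wan26] showed that a connected graph on at least three vertices that is not fractionally Hamiltonian has a non-Hamiltonian chordal spanning supergraph. The preprint [Ham26] uses this to prove the conjecture of Scheinerman and Ullman that 2-tough graphs are fractionally Hamiltonian. Our case $\Delta=2$ is a deficiency version of that statement for paths, and we claim no novelty for its toughness consequence. The main work in our proof is to keep the loss at $\frac12$ as $\Delta$ grows.

We borrow several ideas. Viewing dual variables as balls goes back to the control zones of Jünger and Pulleyblank [JP93], and our passage to a tree parallels Wang's passage to a chordal graph. Property (B1) below expresses the total balancedness of balls in a tree [Tam83]. Greedy covering followed by a backward construction of a certificate is the method of Hoffman, Kolen, and Sakarovitch [HKS85]. The escort rule and the parity argument in Section 3 are our additions to it. Theorem 1.4 uses Lasserre's hierarchy [Las01].

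## 2 Preliminaries

The following facts are standard (cf. [McS34, CD20]).

**Lemma 2.1.** *For $\Lambda\ge0$, the function $\widehat f_\Lambda$ is the largest $\Lambda$-Lipschitz underestimate of $f_{\rm sf}$. Moreover,*
$$2\,\mathrm{OPT}_\Lambda(G)=\mathrm{Err}_G(\widehat f_\Lambda)=\max_{H\preceq G,\ X\subseteq V(H)}\big(f_{\rm sf}(H)-f_{\rm sf}(H-X)-\Lambda|X|\big).\tag{1}$$

*Proof.* Taking $X=\emptyset$ shows that $\widehat f_\Lambda\le f_{\rm sf}$. Adding $v$ to $X$ gives $\widehat f_\Lambda(G)\le\widehat f_\Lambda(G-v)+\Lambda$. Removing $v$ from $X$ gives $\widehat f_\Lambda(G-v)\le\widehat f_\Lambda(G)$, since deleting a vertex never increases $f_{\rm sf}$. Every $\Lambda$-Lipschitz underestimate $h$ satisfies $h(G)\le f_{\rm sf}(G-X)+\Lambda|X|$ for all $X$, so $h\le\widehat f_\Lambda$.

The second equality in (1) holds by definition. Call this value $M$. For $f^*\in\mathcal F_\Lambda$, each term in the maximum is at most $2\,\mathrm{Err}_G(f^*)$. Conversely, $\widehat f_\Lambda+M/2$ has error $M/2$. ∎

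## 3 A Sharp Bound for the Forest-Polytope Extension

In this section, we prove Theorem 1.1. For $\Delta=1$, let $X$ be the vertex set of a maximal matching. Then $f_{\rm sf}(G-X)=0$ and $f_1(G)\ge|X|/2$, as required. From now on, let $k=\Delta-1\ge1$ and $n=|V|$.

The proof has three steps. We first turn an optimal dual solution into a metric forest in which each vertex of $G$ is a ball. We then cover the forest twice, using $2k$ tokens from each ball and $N$ extra tokens, and deduce that $f_\Delta(G)\ge n-N/2$. Finally, we trace the covering procedure backwards to find a set $X$ with $2f_{\rm cc}(G-X)-(2k-1)|X|\ge N$.

### 3.1 From the Dual Solution to Balls in a Forest

By LP duality applied to the degree constraints, there is $y\in\mathbb R^V_{\ge0}$ such that every forest $F\subseteq E$ satisfies
$$f_\Delta(G)\ge\Delta\sum_v y_v+\sum_{uv\in F}(1-y_u-y_v).\tag{2}$$
Let $a_v$ be the minimum of $y$ over $v$ and its neighbors, and set $h_v=y_v+a_v$ and $r_v=y_v-a_v$. For $\theta\ge0$, let $G_\theta$ have vertex set $\{v:h_v\le\theta\}$ and edge set $\{uv\in E:y_u+y_v\le\theta\}$. This is a graph, because $h_u,h_v\le y_u+y_v$ for every edge $uv$. Put $L=\int_0^1f_{\rm cc}(G_\theta)\,d\theta$.

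Kruskal's algorithm gives a forest $F$ of $G_1$ that contains a spanning forest of $G_\theta$ for every $\theta\le1$. For this forest, the last sum in (2) equals $\int_0^1f_{\rm sf}(G_\theta)\,d\theta$, which is at least $\sum_v(1-h_v)-L$. Since $\Delta y_v-h_v=ky_v-a_v\ge kr_v$, we obtain
$$f_\Delta(G)\ge n-L+k\sum_v r_v.\tag{3}$$

Let $\mathcal T$ be the dendrogram of the graphs $G_\theta$. Its points are the pairs $(\theta,C)$, where $C$ is the vertex set of a component of $G_\theta$. Such a point has *height* $\mathrm{ht}=\theta$, and it lies below $(\theta',C')$ if $\theta\le\theta'$ and $C\subseteq C'$. Let $\lambda(p,q)$ be the least height of a point above both $p$ and $q$, or $\infty$ if there is none. With the distance $2\lambda(p,q)-\mathrm{ht}(p)-\mathrm{ht}(q)$, the set $\mathcal T$ is a metric forest. Its part of height at most 1 has total length $L$.

Let $c_v$ be the point of height $h_v$ whose component contains $v$. Let $B_v$ be the closed ball of radius $r_v$ around $c_v$. Then
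$$p\in B_v\iff2\lambda(p,c_v)\le\mathrm{ht}(p)+2y_v.\tag{4}$$

Cut the part of $\mathcal T$ of height at most 1 at the heights of all leaves, branch points, centers, and boundary points of balls. This gives finitely many *segments*. For segments, $g\preceq e$ means that $g$ equals $e$ or lies below it. Let $T_v$ be the set of segments contained in $B_v$. The ball $B_v$ misses the interior of every other segment.

Order the segments linearly by height and the vertices by $y_v$, breaking ties arbitrarily. We denote both orders by $<$.

**Lemma 3.1.** *The sets $T_v$ have the following properties.*

- **(B1)** *If $u<v$, $e\le g$, $e\in T_u\cap T_v$, and $g\in T_u$, then $g\in T_v$.*
- **(B2)** *If $T_v$ contains a segment below $e$ but does not contain $e$, then all of $T_v$ is strictly below $e$.*

*Proof.* Let $p$ and $q$ be the midpoints of $e$ and $g$. We have $\lambda(q,c_v)\le\max\{\lambda(q,c_u),\lambda(c_u,p),\lambda(p,c_v)\}$. By (4), each of the three terms is at most $\mathrm{ht}(q)/2+y_v$. This proves (B1). Property (B2) holds because balls are connected. ∎

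For a set $P$ of segments, let $X(P)=\{v\in V:T_v\cap P\ne\emptyset\}$. Call $P$ *grounded* if from each $p\in P$ one can descend to a leaf of $\mathcal T$ without traversing another segment of $P$.

**Lemma 3.2.** *If $P$ is grounded, then $f_{\rm cc}(G-X(P))\ge|P|$.*

*Proof.* For an edge $uv$, we have $\lambda(c_u,c_v)\le y_u+y_v$. So the centers are at distance at most $r_u+r_v$, and $B_u$ meets $B_v$.

Next, every leaf $(\theta,C)$ is a ball of radius zero. To see this, let $v\in C$ minimize $y_v$. If $a_v<y_v$, a neighbor attaining $a_v$ would be joined to $v$ in $G_\theta$, contradicting the choice of $v$. Hence $r_v=0$. The center $c_v$ lies at or below the leaf, so it is the leaf.

Now delete the midpoints of the segments in $P$ from $\mathcal T$. The ball of each vertex outside $X(P)$ lies within one of the remaining pieces, and adjacent vertices lie in the same piece. The leaves witnessing that $P$ is grounded lie in $|P|$ different pieces. Each of them is the ball of a vertex $v$ with $T_v=\emptyset$, so $v\notin X(P)$. ∎

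### 3.2 Covering the Forest Twice

The *owners* are the vertices and a symbol $\infty$, which is larger than every vertex. The set $T_\infty$ contains all segments, so (B1) and (B2) still hold. Each vertex has $2k$ tokens, and $\infty$ has an unlimited supply.

A token of $v$ may be placed on a segment $g\in T_v$. It then *passes through* every $e\in T_v$ with $g\preceq e$. Let $m_v(e)$ be the number of tokens of $v$ passing through $e$. A vertex $v$ *contributes* $\min\{m_v(e),2k-m_v(e)\}$ to $e$, and $\infty$ contributes $m_\infty(e)$. Each contribution has the same parity as $m_v(e)$. A *contributor* to $e$ is an owner with positive contribution, and the *coverage* of $e$ is the sum of all contributions.

> **Algorithm 1: Greedy double cover**
>
> Each segment $e$ takes a turn, in increasing order. While $e$ has coverage less than 2, place on $e$ a token of the smallest available owner. An owner $v$ with $e\in T_v$ is *available* if all of the following hold.
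>
> 1. It has a token left.
> 2. Placing that token on $e$ raises the contribution of $v$ to $e$.
> 3. If $v$ is a vertex and this is its last token, then the token has an *escort*. An escort is an already placed token of a larger owner such that, once the new token is placed, the escort and some token of $v$ pass through a common segment $s\le e$.

The owner $\infty$ is always available, so the algorithm terminates. Let $N$ be the number of tokens that $\infty$ places.

**Claim 3.3.** *Algorithm 1 has the following properties.*

- **(T1)** *The numbers $m_v(e)$ do not change after the turn of $e$. In the end, every segment has coverage at least 2, and exactly 2 if it holds a token.*
- **(T2)** *Suppose a token is about to be placed on $e\in T_v$. If $m_v(e)\le2k-2$, then $v$ satisfies Condition 2. Hence, if $v$ is unavailable, it has already placed at least $2k-1$ tokens.*
- **(T3)** *If all $2k$ tokens of a vertex pass through a segment $g$, then so does the escort of its last token. Hence, at all times, the largest owner with a token through $g$ is a contributor to $g$.*

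*Proof.* Tokens placed after the turn of $e$ do not lie below $e$, and each token placed on $e$ raises its coverage by exactly 1. This gives (T1).

For (T2), the contribution of $v$ is at most 1 and $2k-m_v(e)\ge2$. So either $m_v(e)=0$, or $m_v(e)=1$ and $k\ge2$. In both cases another token raises the contribution.

For (T3), let the last token of $v$ be on $e\preceq g$, and let $s\le e$ be as in Condition 3. Both $s$ and $g$ lie above one token of $v$, and $s\le g$, so $s\preceq g$. By (B1), the owner $u$ of the escort has $g\in T_u$. So the escort passes through $g$. ∎

**Lemma 3.4.** $f_\Delta(G)\ge n-N/2$.

*Proof.* Fix a vertex $v$ and mark $2k$ points of $B_v$, with multiplicity. For each placed token, mark the lower endpoint of its segment. For each unused token, mark the highest point of $B_v$.

A segment $e\in T_v$ separates $m_v(e)$ marked points from the other $2k-m_v(e)$. Thus at least $\min\{m_v(e),2k-m_v(e)\}$ of the paths from $c_v$ to the marked points traverse $e$. Each path has length at most $r_v$. So the contributions of $v$, weighted by segment length, sum to at most $2kr_v$.

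Each token of $\infty$ passes through segments of total length at most 1. By (T1), $2L\le2k\sum_vr_v+N$. Now apply (3). ∎

### 3.3 From the Cover to a Vertex Cut

**Lemma 3.5.** *There is a grounded set $P$ with $2|P|-(2k-1)|X(P)|\ge N$.*

We first select incomparable segments that account for the relevant tokens. Add a formal segment $\top$ above all others, belonging only to $T_\infty$. Unless a time is specified, $m_v$ and the contributions refer to the end of the algorithm.

**Claim 3.6.** *Let $e$ be a segment or $\top$. Call an owner $v$ outer if $e\in T_v$, and in that case let $\mu_v$ be the number of its tokens strictly below $e$. There is an antichain $Q$ of segments strictly below $e$, each holding a token, with the following properties. Let $Y$ be the set of non-outer vertices in $X(Q)$, and let $M_v=\sum_{q\in Q}m_v(q)$.*

- **(a)** *Every outer owner $v$ has $M_v=\mu_v$.*
- **(b)** *For $v\in Y$, the largest segment $q_v$ of $Q\cap T_v$ holds a token $t_v$ of an owner larger than $v$. Every token of $v$ on a segment $g\le q_v$ passes through a member of $Q$. In particular, $v$ was unavailable when $t_v$ was placed, and $M_v\ge2k-1$.*

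*Proof.* Start with $Q=\emptyset$ and scan the segments strictly below $e$ in decreasing order. An owner $v$ is *active* if it is outer or $T_v$ meets the current $Q$. Add the scanned segment to $Q$ if it holds a token of an active owner and is not below a member of $Q$. The result is an antichain, so no token passes through two of its members.

Suppose $v$ is active when a segment $g$ holding one of its tokens is scanned. Either $g$ is added, or $g$ is below some $q\in Q$. In the second case, $T_v$ contains $e$ or a member of $Q$, and neither is strictly below $q$. So $q\in T_v$ by (B2). In both cases the token passes through a member of $Q$. This proves (a).

Let $v\in Y$. By (B2), all of $T_v$ is scanned, and $v$ becomes active when $q_v$ is added. This gives the second sentence of (b). Let $t_v$ be the token that caused $q_v$ to be added, and let $u\ne v$ be its owner. The set $T_u$ contains $q_v$ and a larger member of $Q\cup\{e\}$, which is not in $T_v$. So (B1) rules out $u<v$. The last sentence of (b) follows from the greedy rule and (T2). ∎

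For a segment $e$, define
$$\mathrm{load}(e)=m_\infty(e)+\sum_{v\in V}\min\{m_v(e),2k-1\},$$
$$\mathrm{val}(e)=\max_P\Big(2|P|-(2k-1)\,\big|\{v\in X(P):e\notin T_v\}\big|\Big),$$
where $P$ ranges over grounded sets of segments at or below $e$.

In the setting of Claim 3.6, let $Q'\subseteq Q$, and let $P'$ be the union of sets attaining $\mathrm{val}(q)$ for $q\in Q'$. Since $Q'$ is an antichain, $P'$ is grounded. Every vertex of $X(P')\setminus X(Q')$ is charged in some $\mathrm{val}(q)$. Therefore
$$2|P'|-(2k-1)\big|\{v\in X(P'):e\notin T_v\}\big|\ \ge\ \sum_{q\in Q'}\mathrm{val}(q)-(2k-1)\,|Y\cap X(Q')|.\tag{5}$$

The next claim is the heart of the proof. Induction gives it up to an additive 1. A parity argument recovers the missing unit by finding vertices that can be removed from the cut.

**Claim 3.7.** *Every segment $e$ that holds a token satisfies $\mathrm{val}(e)\ge\mathrm{load}(e)$.*

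*Proof.* We use induction on the order of the segments. If no token passes through $e$ when its turn begins, then $\mathrm{load}(e)\le2$, and $P=\{e\}$ suffices.

Otherwise, by (T3), the coverage of $e$ is exactly 1 when its turn begins, and $e$ receives exactly one token. Apply Claim 3.6 to $e$. The sum of $\mu_v$ over outer owners is odd, and
$$\mathrm{load}(e)\le\bar\mu+1,\qquad\text{where }\ \bar\mu=\mu_\infty+\sum_{\text{outer }v\in V}\min\{\mu_v,2k-1\}.$$
Let $\Sigma=\sum_{q\in Q}\mathrm{load}(q)-(2k-1)|Y|$. By (5) and the inductive hypothesis, $\mathrm{val}(e)\ge\Sigma$. Every vertex $v$ satisfies
$$\sum_{q\in Q}\min\{m_v(q),2k-1\}\ge\min\{M_v,2k-1\},\tag{6}$$
so Claim 3.6 gives $\Sigma\ge\bar\mu$. We are done unless $\Sigma=\bar\mu$, which we now assume.

Then (6) is tight for every $v$. Hence each vertex with $M_v=2k$ has all its tokens passing through a single member of $Q$. We call such a vertex *buried*. It is not a contributor to any member of $Q$.

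Every $q\in Q$ has coverage exactly 2, so the sum of $M_v$ over all owners is even. Its outer part is odd. Thus some $w\in Y$ has $M_w=2k-1$. Choose the smallest such $w$. All smaller members of $Y$ are buried. Let $Q_w=Q\cap T_w$, $q^*=q_w$, and $t=t_w$.

*Step 1. Let $x\in Y$ with $x\le w$, and let $q\in Q\cap T_x$. Every owner $v<x$ with $q\in T_v$ is a buried member of $Y$. If $x$ is not a contributor to $q$, then $x$ placed all its tokens before the last token on $q$ was placed.*

If such a $v$ were outer, (B1) would give $e\in T_x$. So $v\in Y$, and $v$ is buried because $v<w$.

Now suppose that $x$ is not a contributor to $q$. Then all contributors to $q$ are larger than $x$. Contributions to $q$ never decrease during its turn. So the last token on $q$, and the unit of coverage present just before it, both come from owners larger than $x$. If $x$ had a token left at that moment, then $m_x(q)=0$, and Condition 2 held by (T2). A token supplying the existing unit of coverage was an escort, with $s=q$. So $x$ was available, contradicting the greedy rule.

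*Step 2. The token $t$ is the only token of an owner larger than $w$ that passes through a member of $Q_w$.*

By Claim 3.6(b) and (T2), $w$ placed exactly $2k-1$ tokens before $t$, and it placed no more during the turn of $q^*$. By Step 1, $w$ is therefore a contributor to every member of $Q_w$.

Let $q\in Q_w\setminus\{q^*\}$. Some token of $w$ passes through $q$, so $m_w(q^*)\le2k-2$. If a token of a larger owner passed through $q$, it would be an escort with $s=q$. By (T2), $w$ would then have been available when $t$ was placed, which is false. So $w$ is the only contributor to $q$, and $m_w(q)$ is even.

Since $M_w$ is odd, $m_w(q^*)$ is odd. Thus $w$ was a contributor to $q^*$ just before $t$ was placed. It was the only one, because the coverage was less than 2. It follows that $t$ is the last token on $q^*$. By (T3), no earlier token of an owner larger than $w$ passes through $q^*$. This completes Step 2.

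Let $Z$ be the set of owners smaller than $w$ with a token through a member of $Q_w$. By Step 1, they are buried members of $Y$. By Step 2,
$$\sum_{q\in Q_w}\mathrm{load}(q)=1+(2k-1)(1+|Z|).\tag{7}$$

*Step 3. Every $x\in Z$ satisfies $Q\cap T_x\subseteq Q_w$.*

Suppose not. Let $x$ be the largest counterexample, and let $q'\in(Q\cap T_x)\setminus Q_w$. Since $x$ is buried, Step 1 shows that its last token is on a segment $g\le q'$. Let $x'>x$ own the escort of that token. The sets $T_x$ and $T_{x'}$ share a segment $s\le g\le q'$, so $q'\in T_{x'}$ by (B1).

All tokens of $x$ pass through one member of $Q_w$, and by (T3) so does the escort. The escort is not $t$: it was placed before the last token of $x$, whereas $t$ is the last token placed on any segment up to $q^*$. By Step 2, $x'\in Z\cup\{w\}$. But $x'=w$ contradicts $q'\notin Q_w$, and $x'\in Z$ contradicts the choice of $x$. This completes Step 3.

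Now let $Q'=Q\setminus Q_w$, and let $P'$ be as in (5). By Step 3, $|Y\cap X(Q')|\le|Y|-1-|Z|$. The set $P'\cup\{e\}$ is grounded, since we can descend from $e$ to a leaf through $q^*$. Adding $e$ to $P'$ adds only outer vertices to $X(P')$. By (5), (7), and the inductive hypothesis,
$$\mathrm{val}(e)\ \ge\ 2+\sum_{q\in Q'}\mathrm{load}(q)-(2k-1)(|Y|-1-|Z|)\ =\ \Sigma+1\ \ge\ \mathrm{load}(e).\qquad∎$$

*Proof of Lemma 3.5.* Apply Claim 3.6 to $\top$. The only outer owner is $\infty$, and $\mu_\infty=N$. By (6), $\sum_{q\in Q}\mathrm{load}(q)\ge N+(2k-1)|Y|$. The lemma follows from Claim 3.7 and (5) with $Q'=Q$. ∎

*Proof of Theorem 1.1.* Take $P$ from Lemma 3.5 and let $X=X(P)$. By Lemmas 3.4 and 3.2,
$$f_\Delta(G)\ge n-|P|+(k-\tfrac12)|X|\ge n-f_{\rm cc}(G-X)+(\Delta-\tfrac32)|X|.$$
The right-hand side equals $f_{\rm sf}(G-X)+(\Delta-\frac12)|X|$. ∎

## 4 The Competitive Ratio of the Forest-Polytope Extension

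In this section, we prove the upper bound in Theorem 1.2. The remaining ingredient limits how fast $\mathrm{OPT}_\Lambda$ can fall as $\Lambda$ approaches an integer from below.

**Lemma 4.1.** *For every integer $\Delta\ge1$, every $\kappa\in(0,\frac12]$, and every graph $G$,*
$$\mathrm{OPT}_{\Delta-\kappa}(G)\ge2\kappa\cdot\mathrm{OPT}_{\Delta-1/2}(G).$$

*Proof.* Let $(H,X)$ attain the maximum in (1) for $\Lambda=\Delta-\frac12$, and let $D=f_{\rm sf}(H)-f_{\rm sf}(H-X)$. It suffices to show that $D\ge\Delta|X|$, because then
$$D-(\Delta-\kappa)|X|=(D-\Delta|X|)+\kappa|X|\ge2\kappa\big(D-(\Delta-\tfrac12)|X|\big).$$

Call the components of $H-X$ *cells*. Inserting a vertex raises $f_{\rm sf}$ by the number of components in which it has a neighbor, and this number is an integer. For $v\in X$, compare $(H,X)$ with $(H-v,X\setminus\{v\})$ and with $(H,X\setminus\{v\})$. Maximality gives:

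1. $v$ has neighbors in at least $\Delta$ components of $H-v$;
2. $v$ has neighbors in at least $\Delta$ cells.

We have $D=|X|+f_{\rm cc}(H-X)-f_{\rm cc}(H)$. Treating each component separately, we may assume that $H$ is connected, and we must find $(\Delta-1)|X|+1$ cells. Contract each cell to a single vertex and choose one cell as the root.

A *branch* of $v\in X$ is a component of $H-v$ that avoids the root. By item 1, $v$ has at least $\Delta-1$ branches. If $z$ lies in a branch of $v$, every shortest path from the root to $z$ visits $v$. So $v$ is determined by $z$ and the distance from $v$ to $z$.

In each branch of each $v\in X$, choose a neighbor of $v$ as its *representative*, taking a cell if possible. By the preceding observation, all representatives are distinct. Let $S$ be the set of representatives that belong to $X$. Assign to each $x\in S$ all cells adjacent to it. Assign to each $v\in X\setminus S$ those representatives of its branches that are cells.

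We check that no cell is assigned twice and that the root is not assigned. Suppose a cell $z$ is adjacent to $x\in S$, where $x$ represents a branch $K$ of $v$. Then $z\in K$, and $z$ is at distance exactly 2 from $v$, since cells were preferred. So $z$ determines $v$, $K$, and $x$. Moreover, some shortest path from the root to $z$ ends with $v,x,z$. So if $z$ also represents a branch of some $v'$, then $v'=x\in S$.

By item 2, the number of assigned cells is at least
$$\Delta|S|+\big((\Delta-1)|X\setminus S|-|S|\big)=(\Delta-1)|X|.$$
The root is one more. ∎

*Proof of the upper bound in Theorem 1.2.* Theorem 1.1 and (1) give $\mathrm{Err}_G(f_\Delta)\le2\,\mathrm{OPT}_{\Delta-1/2}(G)$. For $\kappa\ge\frac12$, this is at most $2\,\mathrm{OPT}_{\Delta-\kappa}(G)$. For $\kappa\le\frac12$, it is at most $\mathrm{OPT}_{\Delta-\kappa}(G)/\kappa$ by Lemma 4.1. ∎

## 5 Optimality Among Efficient Extensions

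In this section, we finish the proof of Theorem 1.2 and prove Theorem 1.3. Both use the same construction. For a graph $J$, let $J^+$ be obtained by attaching $\Delta-1$ pendant vertices to every vertex of $J$.

**Lemma 5.1.** *If $J$ has $m$ vertices and $\kappa\in[0,1]$, then $2\,\mathrm{OPT}_{\Delta-\kappa}(J^+)\le\kappa m+\alpha(J)$.*

*Proof.* Let $H\preceq J^+$ and $X\subseteq V(H)$, and let $H_0$ and $X_0$ be their restrictions to $J$. The added edges are bridges, and deleting $X$ destroys at most $(\Delta-1)|X|$ of them. Also,
$$f_{\rm sf}(H_0)-f_{\rm sf}(H_0-X_0)\le|X_0|+f_{\rm cc}(H_0-X_0)\le|X_0|+\alpha(J).$$
So the term for $(H,X)$ in (1) is at most $|X_0|-(1-\kappa)|X|+\alpha(J)\le\kappa m+\alpha(J)$. ∎

**Lemma 5.2.** *If a $\Lambda'$-Lipschitz function $f$ is $R$-competitive with $\mathcal F_\Lambda$, where $\Lambda,\Lambda'\ge0$, then $R\ge2$.*

*Proof.* On edgeless graphs $\mathrm{OPT}_\Lambda$ vanishes, so $f$ vanishes too. Hence $f(K_{1,m})\le\Lambda'$, and the error of $f$ on this star is at least $m-\Lambda'$. The constant function $m/2$ has error $m/2$. Let $m\to\infty$. ∎

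*Proof of the lower bound in Theorem 1.2.* Lemma 5.2 gives $R\ge2$. Let $G=K_m^+$, so that $f_{\rm sf}(G)=\Delta m-1$. Add the degree constraints of the $m$ clique vertices to the constraints $x(e)\le1$ of the added edges. This gives $2x(E)\le(2\Delta-1)m$. Hence $f_{\rm sf}(G)-f_\Delta(G)\ge m/2-1$. By Lemma 5.1, $R\ge(m-2)/(\kappa m+1)$, which tends to $1/\kappa$. ∎

The graph $K_m^+$ has $n=\Delta m$ vertices and no induced $K_{1,\Delta+1}$. It is the example mentioned in Section 1.1.3.

*Proof of Theorem 1.3.* Let $f$ be the given function. Lemma 5.2 gives $R\ge2$. Let $J$ be a graph with $m$ vertices and independence number $\alpha$, and put $A=\Delta m-f(J^+)$. We bound $A$ from both sides.

Delete from $J^+$ a minimum vertex cover of $J$, which has $m-\alpha$ vertices. The remaining graph $G'$ is a forest with $(\Delta-1)\alpha$ edges and maximum degree at most $\Delta-1$. By (1), $\mathrm{OPT}_{\Delta-\kappa}(G')=0$, so $f(G')=(\Delta-1)\alpha$. The Lipschitz property gives $f(J^+)\le(\Delta-1)\alpha+(\Delta+\sigma)(m-\alpha)$.

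In the other direction, $f_{\rm sf}(J^+)=\Delta m-f_{\rm cc}(J)\ge\Delta m-\alpha$. By Lemma 5.1, $f$ errs by at most $\frac R2(\kappa m+\alpha)$ on $J^+$. Together,
$$(1+\sigma)\alpha-\sigma m\ \le\ A\ \le\ \frac{R\kappa}2\,m+\Big(1+\frac R2\Big)\alpha.$$

If $\alpha\ge(\frac12-\eta)m$, then $A\ge(\frac{1-\sigma}2-2\eta)m$. If $\alpha\le\eta m$, then $A\le(\frac{R\kappa}2+(1+\frac R2)\eta)m$. Suppose that $R\kappa<1-\sigma$. For a small enough constant $\eta$, the two ranges are separated by $\Omega(m)$. Evaluating $f(J^+)$ within additive error 1 then distinguishes the two cases for all large $m$, contradicting Hypothesis VC. ∎

## 6 An Extension with an Optimal Anchor Set

In this section, we prove Theorem 1.4. We relax the minimization that defines $\widehat f_\Delta$, and then show that breadth-first search gives a low-degree certificate of exactness on $S^*_\Delta$.

A *labeling* of $G=(V,E)$ gives each vertex either no label or one label from $V\cup\{0\}$, so that adjacent labeled vertices have equal labels. On the set of labelings, let $z_{vr}$ be the indicator that $v$ has label $r$. Let $x_v=1-\sum_rz_{vr}$ be the indicator that $v$ is unlabeled.

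Let $\mathcal R_d$ be the space of functions on labelings given by polynomials of degree at most $d$ in the $z_{vr}$. A *pseudo-expectation* is a linear map $\widetilde{\mathbb E}:\mathcal R_{2\Delta+2}\to\mathbb R$ such that $\widetilde{\mathbb E}\,1=1$ and $\widetilde{\mathbb E}\,p^2\ge0$ for all $p\in\mathcal R_{\Delta+1}$. In particular, it is nonnegative on $\{0,1\}$-valued functions in $\mathcal R_2$. Define
$$g_\Delta(G)=\min_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\Big[\,|V|-\sum_{r\in V}z_{rr}+(\Delta-1)\sum_{v\in V}x_v\Big].$$

*Proof of Theorem 1.4.* We verify the four assertions in turn.

*Running time.* Labelings are the independent sets of a graph on the pairs $(v,r)$, and our program is level $\Delta+1$ of Lasserre's hierarchy for that graph. Its coordinates are indexed by the nonempty independent sets of size at most $2\Delta+2$. The feasible region has all coordinates in $[-1,1]$ and contains a full-dimensional simplex with 0/1 vertices. For fixed $\Delta$, the ellipsoid method [GLS88] therefore finds the value within $2^{-b}$ in time polynomial in $n$ and $b$.

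*Underestimation.* Label each component of $G$ by one of its own vertices. Evaluation at this labeling is a pseudo-expectation of value $f_{\rm sf}(G)$.

*Lipschitz property.* A map between sets of labelings transports pseudo-expectations if each variable pulls back to a polynomial of degree at most 1. We use two such maps.

The first extends a labeling of $G-v$ to $G$ by leaving $v$ unlabeled. It raises the objective by exactly $\Delta$. The second takes a labeling of $G$, deletes $v$, and renames the label $v$ to $0$. It lowers the objective by $1-z_{vv}+(\Delta-1)x_v$, which has nonnegative pseudo-expectation. Hence
$$g_\Delta(G-v)\le g_\Delta(G)\le g_\Delta(G-v)+\Delta.$$

*Exactness.* Let $G$ have no induced $K_{1,\Delta+1}$. Fix a pseudo-expectation, a component $C$, and a breadth-first tree of $C$ with root $\rho$. If $u$ is a child of $v$, then $z_{ur}=z_{ur}z_{vr}+z_{ur}x_v$. Therefore
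$$\widetilde{\mathbb E}\,z_{ur}\le\widetilde{\mathbb E}\,z_{vr}+\widetilde{\mathbb E}[x_vz_{ur}].$$
For a proper descendant $r$ of $v$, let $u(v,r)$ be the child of $v$ on the path to $r$. Let $s_v=\sum_rz_{u(v,r),r}$, where the sum is over the proper descendants of $v$. Summing the inequality along the path from $r$ to $\rho$, and then over $r\in C$, gives
$$\widetilde{\mathbb E}\sum_{r\in C}z_{rr}\le1-\widetilde{\mathbb E}\,x_\rho+\sum_{v\in C}\widetilde{\mathbb E}[x_vs_v].\tag{8}$$

In any labeling, the nonzero terms of $s_v$ correspond to children of $v$ with distinct labels. These children are pairwise nonadjacent. Because the tree is breadth-first, none of them is adjacent to the parent of $v$. So $s_v$ takes values in $\{0,\dots,d_v\}$, where $d_\rho=\Delta$ and $d_v=\Delta-1$ for $v\ne\rho$.

Choose a polynomial $p$ of degree at most $d_v$ with $p(i)=\sqrt{d_v-i}$ for $i=0,\dots,d_v$. Then $x_v(d_v-s_v)=(x_v\,p(s_v))^2$, so $\widetilde{\mathbb E}[x_vs_v]\le d_v\,\widetilde{\mathbb E}\,x_v$. Substituting in (8) yields
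$$\widetilde{\mathbb E}\sum_{r\in C}z_{rr}\le1+(\Delta-1)\,\widetilde{\mathbb E}\sum_{v\in C}x_v.$$
Summing over all components gives $g_\Delta(G)\ge|V|-f_{\rm cc}(G)=f_{\rm sf}(G)$. ∎

## 7 Conclusion

For integer $\Delta$, the forest-polytope extension loses exactly $\frac12$ in the Lipschitz constant against unrestricted underestimates. Under Hypothesis VC, no efficient $\Delta$-Lipschitz function improves on its competitive ratio against $\mathcal F_{\Delta-\kappa}$ for any $\kappa\in(0,1]$. Its anchor set, however, can be enlarged to contain the optimal monotone set for every fixed $\Delta$.

Two questions remain open. The first is whether the anchor set $S^*_\Delta$ can be attained in time polynomial in both $n$ and $\Delta$. The second is whether Theorem 1.3 is tight for non-integer Lipschitz constants.

## References

- **[Baz04]** C. Bazgan. A note on the approximability of the toughness of graphs. *Discrete Mathematics*, 2004.
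- **[BBDS13]** J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.
- **[BBV00]** D. Bauer, H. J. Broersma, H. J. Veldman. Not every 2-tough graph is Hamiltonian. *Discrete Applied Mathematics*, 2000.
- **[CD20]** R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020. arXiv:1804.08645.
- **[CZ13]** S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. *SIGMOD*, 2013.
- **[DMNS06]** C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- **[GLS88]** M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- **[Ham26]** Hamiltonicity of 2-tough chordal graphs. Preprint, arXiv:2612.16583, 2026.
- **[HKS85]** A. J. Hoffman, A. W. J. Kolen, M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM J. Algebraic and Discrete Methods*, 1985.
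- **[JP93]** M. Jünger, W. Pulleyblank. Geometric duality and combinatorial optimization. *Jahrbuch Überblicke Mathematik*, 1993.
- **[KNRS13]** S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.
- **[KR08]** S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Computer and System Sciences*, 2008.
- **[KRST23]** I. Kalemaj, S. Raskhodnikova, A. Smith, C. E. Tsourakakis. Node-differentially private estimation of the number of connected components. *PODS*, 2023. arXiv:2304.05890.
- **[Las01]** J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. *IPCO*, 2001.
- **[McS34]** E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
- **[OAI26]** OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.
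- **[Tam83]** A. Tamir. A class of balanced matrices arising from location problems. *SIAM J. Algebraic and Discrete Methods*, 1983.
- **[Wan26]** Z. Wang. Toughness bounds for fractional Hamiltonicity and resistance positivity. Preprint, arXiv:2609.03412, 2026.
- **[Win89]** S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs and Combinatorics*, 1989.
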